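\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Z}{\mathbb Z}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\caH}{\mathcal H}
\newcommand{\caI}{\mathcal I}
\newcommand{\caJ}{\mathcal J}
\newcommand{\caG}{\mathcal G}
\newcommand{\caE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1} (#2).}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Diffusive propagation of entropy and the Poincar\'e inequality for Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
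\maketitle

\begin{abstract}
We study reversible Glauber dynamics on graphs of bounded degree, for finite spin spaces and uniformly positive conditional probabilities. At every temperature, we prove that a region in equilibrium is disturbed at most diffusively: the effect at depth $r$ and time $t\ge r$ is bounded by $e^{-cr^2/t}$ times a polynomial in $t$ and the volume.

The method has the following consequences for bounded finite-range potentials on $\Z^d$. For $d=3$, if one Gibbs measure satisfies both the Poincar\'e inequality and Gaussian concentration, then it is the only Gibbs measure and is exponentially weakly mixing on concentric cubes. For $d=2$, a weak Poincar\'e inequality with sublogarithmic rate already implies uniqueness. For the Ising model with $d\ge2$ and any $\beta>\beta_c$, the mixing time in a cube of side $n$ with plus boundary condition is at least $cn^2$.
\end{abstract}

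\section{Introduction}

Functional inequalities connect the equilibrium properties of a spin system with the relaxation of its Glauber dynamics. Chazottes, Redig and V\"ollering \cite{crv} obtained Poincar\'e and weak Poincar\'e inequalities from disagreement percolation. They also drew attention to the unclear relation of these inequalities to Gaussian concentration and to uniqueness of the Gibbs measure.

Much of the subject goes from statics to dynamics; see \cite{yk} for a recent general result. The classical converses need strong hypotheses. Stroock and Zegarli\'nski derived spatial mixing from a spectral gap that is uniform in the volume and the boundary condition \cite{sz}, and uniform ergodicity from a log-Sobolev inequality for one infinite-volume measure \cite{sz2}. Gaussian concentration implies uniqueness among translation invariant Gibbs measures \cite{cmru}.

The Poincar\'e inequality for a single measure is harder to use. It shows that conditioning on an event of probability $e^{-M}$ is forgotten after a time of order $M$. The usual way to turn a time into a length is the finite speed of propagation \cite{sz,dsvw,ms}, which gives a length of order $M$. A boundary condition on a cube of side $n$ has $M$ of order $n^{d-1}$, so in dimension three this argument misses by a whole power of $n$.

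Here we show that, inside a region which is in equilibrium, the finite speed of propagation can be replaced by a diffusive bound. We assume throughout that the spin space is finite, the interaction is local, and there are no hard constraints. If the initial law satisfies the Gibbs equations within distance $r$ of a finite set $A$, and is arbitrary elsewhere, then its marginal on $A$ changes by at most $e^{-cr^2/(r+t)}$ in time $t$, up to a factor polynomial in $t$ and in the volume of that neighborhood (Theorem \ref{thm:cone}). No mixing condition, monotonicity or translation invariance is needed.

A companion estimate converts the time $M$ into a length $\sqrt M$, with no logarithmic loss (Theorem \ref{thm:screen}). This is just enough for dimension three. There, the Poincar\'e inequality and Gaussian concentration for one Gibbs measure imply uniqueness among all Gibbs measures, and exponential weak mixing on concentric cubes (Theorem \ref{thm:three}). Instead of Gaussian concentration one may assume that the potential is translation invariant, that the measure is its only translation invariant Gibbs measure, and that it is a factor of an i.i.d.\ field. We do not know whether this last assumption can be dropped, and we do not derive a log-Sobolev inequality.

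The same estimates force slow relaxation when phases coexist. In the plane, no Gibbs measure can then relax faster than $e^{-C\sqrt t}$ in the sense of Definition \ref{def:relax} (Theorem \ref{thm:plane}). This is the rate that Huse and Fisher \cite{hf} predicted for the Ising model. In any dimension, non-uniqueness forces a mixing time of at least $cn^2/\log n$ for every boundary condition. For the Ising model below the critical temperature with plus boundary condition we get $cn^2$, the lower bound in Lifshitz's law \cite{lif} (Theorem \ref{thm:mix}). For that model Bodineau and Martinelli \cite{bm} reached the scale $n^2$ up to logarithmic factors, using the Wulff construction; see \cite{gg} for a recent account and a polynomial upper bound in the plane.

The proof starts from the local entropy balance of Holley and Stroock \cite{hs}, who bounded the entropy flux through a surface by the dissipation on it and by its \emph{area}. Fritz \cite{fritz} used estimates of this kind on diffusive scales in hydrodynamics. Our main point is to replace the area by the \emph{entropy gained when the surface advances}. This is possible if the surface advances at random, by a growth process of Richardson type \cite{rich}. The resulting inequality is homogeneous, so that exponential weights can be used as in Davies' method for heat kernels \cite{dav}. Diffusive bounds were known in $L^2$, in the setting of frustration-free Hamiltonians \cite{gh,msw}. Applied to a boundary condition they carry the $L^2$ norm of its density, which can be as large as $e^{cn^{d-1}}$.

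Section \ref{sec:setting} contains the definitions. We prove the diffusive bound in section \ref{sec:cone} and the estimate on rare events in section \ref{sec:screen}. Section \ref{sec:three} treats dimension three, and section \ref{sec:slow} treats the weak Poincar\'e inequality and mixing times.

\section{Setting}\label{sec:setting}

\subsection{Configurations and relative entropy}

Let $V$ be a finite or countable graph with degrees at most $\Delta\ge1$, let $Q$ be a finite set with at least two elements, and let $\Omega=Q^V$. We write $\partial x$ for the set of neighbors of $x$. For $A\subset V$ and an integer $r\ge0$, put
\[
A^r=\{x:\operatorname{dist}(x,A)\le r\},\qquad A^\circ=\{x\in A:\partial x\subset A\}.
\]
The largest change in a function $f$ caused by changing the spin at $x$ is denoted $\osc_xf$.

For a finite set $A$ and probability measures $\rho,\nu$ on $\Omega$, let $\rho_A$ be the marginal on $A$ and $\|\rho-\nu\|_A$ the total variation distance of the marginals. The relative entropy
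\[
H_A(\rho|\nu)=\sum_{\si_A}\rho(\si_A)\log\frac{\rho(\si_A)}{\nu(\si_A)}
\]
increases with $A$. It dominates both $2\|\rho-\nu\|_A^2$ and the squared Euclidean distance $|\sqrt{\rho_A}-\sqrt{\nu_A}|^2$.

\subsection{Markov random fields}

For each $x$ we are given a distribution $\gamma_x(\cdot|\si)$ on $Q$, depending only on $\si_{\partial x}$, with
\[
\gamma_x(q|\si)\ge b>0\qquad\text{for all }x,q,\si .
\]
The kernel that resamples $\si_x$ from this distribution is also denoted $\gamma_x$. A finite measure $\nu$ is \emph{Gibbs in} $\La$ if $\nu\gamma_x=\nu$ for all $x\in\La$. A \emph{Gibbs measure} is a probability measure which is Gibbs in $V$. Three facts follow directly from the definition.
\begin{itemize}
\item[(G1)] If a probability measure $\nu$ is Gibbs in $\La$, then $\nu(\si_B|\si_A)\ge b^{|B|}$ for disjoint finite $A,B\subset\La$.
\item[(G2)] If $\mu$ is Gibbs in $\La$ and a bounded $h\ge0$ does not depend on the spins in $\La$, then $h\mu$ is Gibbs in $\La$.
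\item[(G3)] If $\mu_B>0$, $x\in B^\circ$, and $\mu,\nu$ are Gibbs in $\{x\}$, then $\nu_B/\mu_B$ does not depend on $\si_x$.
\end{itemize}

When we work on $\Z^d$, the $\gamma_x$ come from a uniformly bounded potential of finite range $R$, and two sites are neighbors if their sup-distance is at most $R$. The potential need not be translation invariant. Let $\La_n=[-n,n]^d\cap\Z^d$, and let $\gamma_n^\eta$ be the Gibbs distribution in $\La_n$ with boundary condition $\eta$.

Suppose two probability measures $\mu,\nu$ are Gibbs in $\La_n$, and put $h_n=\nu_{\La_n}/\mu_{\La_n}$. By (G3), $h_n$ depends only on the spins in $\La_n\setminus\La_{n-R}$. By (G1), and because $\mu(h_n)=1$,
\begin{equation}\label{eq:surface}
\osc_x\log h_n\le2\log(1/b),\qquad h_n\le e^{Kn^{d-1}},
\end{equation}
where $K=K(d,R,b)$.

\subsection{Glauber dynamics}

The generator is $L=\sum_x(P_x-1)$. The Markov kernel $P_x$ changes only $\si_x$, with probabilities that depend only on $\si_x$ and $\si_{\partial x}$. We assume that $P_x$ is reversible for $\gamma_x(\cdot|\si)$ and that $P_x\ge\delta\gamma_x$ for some $\delta\in(0,1]$. This includes the heat-bath dynamics $P_x=\gamma_x$. Up to a constant time change, it includes all reversible local rates which are bounded above and away from zero.

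We denote the semigroup by $S_t$ and write $\rho_t=\rho S_t$. Every Gibbs measure is reversible for $S_t$ \cite{ligg}. For $t>0$, the finite marginals of $\rho_t$ are strictly positive and continuously differentiable in $t$.

The dynamics in $\La_n$ with boundary condition $\eta$ is the case $V=\La_n$, with $\eta$ absorbed into the kernels. Its mixing time $\tmix(n,\eta)$ is the first time at which the worst-case distance to $\gamma_n^\eta$ is at most $1/4$. At time $k\,\tmix(n,\eta)$ this distance is at most $2^{-k}$.

\subsection{The Poincar\'e inequality and weaker relaxation bounds}

For a Gibbs measure $\mu$, let $\caE(f)=\sum_x\mu\big((f-\gamma_xf)^2\big)$. The \emph{Poincar\'e inequality} states that $\Var_\mu f\le C_P\,\caE(f)$ for all $f\in L^2(\mu)$. The \emph{weak Poincar\'e inequality} with rate $\alpha$ states that
\begin{equation}\label{eq:wpi}
\Var_\mu f\le\alpha(s)\,\caE(f)+s\|f\|_\infty^2
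\end{equation}
for all bounded $f$ and all $s>0$. We treat both through the following condition.

\begin{definition}\label{def:relax}
Let $a\in(0,1]$ and $g>0$. A Gibbs measure $\mu$ satisfies $\mathrm R(a,g)$ if there is $p\ge0$ such that
\[
\Var_\mu(S_tf)\le(2|\La|)^p\,e^{-2gt^a}\|f\|_\infty^2
\]
for all $t\ge0$, all finite nonempty $\La$, and all $f$ depending only on $\si_\La$.
\end{definition}

The Poincar\'e inequality gives $\mathrm R(1,\delta/C_P)$. Inequality \eqref{eq:wpi} gives
\[
\Var_\mu(S_tf)\le\big(e^{-2\delta t/\alpha(s)}+s\big)\|f\|_\infty^2,
\]
see \cite{rw}. Taking $s=e^{-2g\sqrt t}$, we see that a rate $\alpha(s)=o(\log(1/s))$ as $s\to0$ gives $\mathrm R(1/2,g)$ for every $g$.

By the Cauchy--Schwarz inequality, $\mathrm R(a,g)$ implies that every probability measure $\rho\le e^{2M}\mu$ satisfies
\begin{equation}\label{eq:forget}
\|\rho_t-\mu\|_\La\le(2|\La|)^{p/2}e^{M-gt^a}.
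\end{equation}

\subsection{A random growth process}\label{sec:growth}

Given a finite nonempty set $A$, we define increasing random sets $(A_s)_{s\ge0}$ with $A_0=A$. A site becomes \emph{active} when it joins the set, and the sites of $A$ are active at time $0$. After an independent exponential time of mean one, an active site $x$ \emph{fires}: the sites of $\partial x$ are added to the set, and $x$ is inactive from then on. This process does not explode and is independent of the spins. We write $\bP$ and $\bE$ for its law and expectation.

If $Z$ is a function of the state of the process, its generator gives $\caG Z$, the sum over the active sites $x$ of the increment of $Z$ when $x$ fires.

Let $r\ge1$ and $\La=A^r$, and let $T$ be the first time at which $A_s\not\subset\La^\circ$. Then $A_s\subset\La$ up to and including time $T$. Leaving $\La^\circ$ takes $r$ successive firings along a self-avoiding path which starts in $A$. Hence $\bP(T\le s)\le|A|(\Delta s)^r/r!$, and
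\begin{equation}\label{eq:exit}
\bP(T\le vr)\le|A|e^{-r},\qquad v=\frac1{e^2\Delta}.
\end{equation}

\section{Diffusive propagation of entropy}\label{sec:cone}

\begin{theorem}\label{thm:cone}
There are $C,c>0$, depending only on $\Delta,b,\delta$, with the following property. Let $A$ be finite and nonempty, $r\ge1$ and $\La=A^r$. Let $\nu$ be a probability measure which is Gibbs in $\La$, and let $\rho$ be any probability measure with $\rho_\La=\nu_\La$. Then, for all $t\ge0$,
\[
2\|\rho_t-\nu\|_A^2\le H_A(\rho_t|\nu)\le C(1+t)\,|\La|^2\exp\Big(-\frac{cr^2}{r+t}\Big).
\]
\end{theorem}

On $\Z^d$, a cube of side $n$ in equilibrium therefore keeps its law in the central half for a time of order $n^2/\log n$, whatever surrounds it.

\begin{proof}
There are four steps. For a finite set $B$ and $x\in B$, write $B'=B\cup\partial x$ and define
\[
I_x(B;\rho)=H_{B'}(\rho|\rho\gamma_x),\qquad
J_x^\nu(B;\rho)=H_{B'}(\rho|\nu)-H_B(\rho|\nu).
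\]
The first quantity measures the failure of the Gibbs equation at $x$. It increases with $B$ and is at most $\log(1/b)$. The second is the entropy gained by looking at the neighbors of $x$. It is nonnegative, and it vanishes when $\partial x\subset B$.

\step{1}{A single update}
Let $\rho$ be any probability measure, and suppose $\nu$ is Gibbs in $B'$. Write $I,J$ for the two quantities at $\rho$, and $\tilde I,\tilde J$ for their values at $\tilde\rho=\rho P_x$. We claim that, with $\kappa=\kappa(\Delta,b)$,
\begin{align}
H_{B'}(\tilde\rho|\nu)&\le H_{B'}(\rho|\nu)-\delta I,\label{eq:drop}\\
\big|\sqrt{\tilde J}-\sqrt J\big|&\le\kappa\sqrt I.\label{eq:lip}
\end{align}

Under $\nu$, the law of $\si_x$ given $\si_{B'\setminus x}$ is $\gamma_x$. The chain rule therefore gives
\[
H_{B'}(\rho|\nu)=H_{B'\setminus x}(\rho|\nu)+I .
\]
The update does not change the first term on the right. Moreover $P_x=\delta\gamma_x+(1-\delta)P_x'$, where the kernel $P_x'$ preserves $\gamma_x(\cdot|\si)$. Relative entropy is convex and decreases under kernels, so $\tilde I\le(1-\delta)I$. This proves \eqref{eq:drop}. Since $\tilde\rho\gamma_x=\rho\gamma_x$, it also gives
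\begin{equation}\label{eq:hell}
\big|\sqrt{\tilde\rho_{B'}}-\sqrt{\rho_{B'}}\big|\le\sqrt{\tilde I}+\sqrt I\le2\sqrt I .
\end{equation}

Next, write $\rho_{B'}=w^2$ and
\[
J=\sum_{\si_{B'}}w^2\log u,\qquad
u=\frac{\rho(\si_{B'\setminus B}|\si_B)}{\nu(\si_{B'\setminus B}|\si_B)}.
\]
By (G1), $0\le u\le b^{-\Delta}$. These formulas define $J$ for every positive vector $w$, normalized or not, and differentiation gives $\nabla_wJ=2w\log u$. There is a constant $C_0=C_0(\Delta,b)$ such that
\[
u\log^2u\le C_0(u\log u-u+1)\qquad\text{on }[0,b^{-\Delta}],
\]
because the ratio of the two expressions extends continuously to this interval. Hence
\[
|\nabla_wJ|^2=4\sum_{\si_{B'}}\rho(\si_B)\,\nu(\si_{B'\setminus B}|\si_B)\,u\log^2u\le4C_0J .
\]
Thus $\sqrt J$ is a $\sqrt{C_0}$-Lipschitz function of $w$ on the positive orthant, and by continuity on its closure. Together with \eqref{eq:hell}, this proves \eqref{eq:lip} with $\kappa=2\sqrt{C_0}$.

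\step{2}{Entropy balance in a fixed set}
Suppose $\nu$ is Gibbs in $B^1$. For $t>0$, convexity of $H_B(\cdot|\nu)$ gives
\[
\frac{\mathrm d}{\mathrm dt}H_B(\rho_t|\nu)\le\sum_{x\in B}\big[H_B(\rho_tP_x|\nu)-H_B(\rho_t|\nu)\big].
\]
In the term of index $x$, write $H_B=H_{B'}-J$. Apply \eqref{eq:drop} to $H_{B'}$, and use
\[
J-\tilde J\le2\sqrt J\,\big(\sqrt J-\sqrt{\tilde J}\big)\le2\kappa\sqrt{IJ}.
\]
We obtain
\begin{equation}\label{eq:balance}
\frac{\mathrm d}{\mathrm dt}H_B(\rho_t|\nu)\le\sum_{x\in B}\Big[-\delta I_x(B;\rho_t)+2\kappa\sqrt{I_x(B;\rho_t)\,J_x^\nu(B;\rho_t)}\,\Big].
\end{equation}

\step{3}{Averaging over the growth process}
Run the growth process from $A$. Fix $\lambda\in(0,1]$ and put
\[
\langle Z\rangle=\bE\int_0^T\lambda e^{-\lambda s}Z_s\dd s,\qquad
\eps=|\La|\log(1/b)\,\bE e^{-\lambda T}.
\]
If $0\le Z\le|\La|\log(1/b)$ up to time $T$, then Dynkin's formula gives
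\begin{equation}\label{eq:dynkin}
Z_0+\lambda^{-1}\langle\caG Z\rangle=\langle Z\rangle+\bE\big(e^{-\lambda T}Z_T\big)\le\langle Z\rangle+\eps .
\end{equation}
For a fixed time $t$ of the spin dynamics, define
\begin{align*}
\caH&=\big\langle H_{A_s}(\rho_t|\nu)\big\rangle,&
\caI&=\Big\langle\sum_{x\in A_s}I_x(A_s;\rho_t)\Big\rangle,\\
\caJ&=\Big\langle\sum_{x\text{ active}}J_x^\nu(A_s;\rho_t)\Big\rangle,&
\caI^*&=\Big\langle\sum_{x\text{ active}}I_x(A_s;\rho_t)\Big\rangle .
\end{align*}

We apply \eqref{eq:dynkin} twice. First take $Z_s=H_{A_s}(\rho_t|\nu)$, which satisfies the required bound by (G1). By the definition of the growth process, $\langle\caG Z\rangle=\caJ$. Thus
\begin{equation}\label{eq:J}
H_A(\rho_t|\nu)\le\caH+\eps,\qquad \caJ\le\lambda(\caH+\eps).
\end{equation}
Next let $Z_s$ be the sum of $I_x(A_s;\rho_t)$ over the inactive sites of $A_s$. When $x$ fires, no existing term decreases, and a new term $I_x(A_s;\rho_t)$ appears. Hence $\langle\caG Z\rangle\ge\caI^*$, and
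\begin{equation}\label{eq:I}
\caI^*\le\lambda(\caI+\eps).
\end{equation}

\step{4}{Gronwall's lemma}
The quantity $\caH$ is a finite combination of entropies $H_B(\rho_t|\nu)$ with $B\subset\La^\circ$. Its weights are nonnegative and independent of $t$, so we may average \eqref{eq:balance}. Inactive sites have $J_x^\nu=0$. By the Cauchy--Schwarz inequality, \eqref{eq:J} and \eqref{eq:I},
\[
\frac{\mathrm d\caH}{\mathrm dt}\le-\delta\caI+2\kappa\lambda\sqrt{(\caI+\eps)(\caH+\eps)}
\le\delta\eps+\frac{\kappa^2\lambda^2}{\delta}(\caH+\eps).
\]
Since $\rho_\La=\nu_\La$, we have $\caH=0$ at $t=0$. Therefore
\[
H_A(\rho_t|\nu)\le\caH+\eps\le(1+t)\,\eps\,e^{\kappa^2\lambda^2t/\delta}.
\]
By \eqref{eq:exit}, $\eps\le2|\La|^2\log(1/b)\,e^{-\lambda vr}$. The theorem follows on taking $\lambda=c_1r/(r+t)$ with $c_1=\min\{1,v\delta/(2\kappa^2)\}$.
\end{proof}

\section{The influence of rare events}\label{sec:screen}

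\begin{theorem}\label{thm:screen}
There is $c_0=c_0(\Delta,b,\delta)>0$ with the following property. Let $\mu$ be a Gibbs measure satisfying $\mathrm R(a,g)$. Then there are $r_0,c>0$ such that
\[
\|h\mu-\mu\|_A\le e^{-cr^a}
\]
whenever $r\ge r_0$, $|A^r|\le\exp(r^{a/2})$, and $h$ is a probability density which does not depend on the spins in $A^r$ and satisfies $h\le\exp(c_0\,g\,r^{2a})$.
\end{theorem}

Under the Poincar\'e inequality, conditioning on an event of probability $e^{-cr^2}$ outside $A^r$ thus has an exponentially small effect on $A$.

A direct use of Theorem \ref{thm:cone} would lose a logarithm, which we cannot afford in dimension three. Instead we reduce the size of $h$ in stages. In this section $h_B$ denotes the conditional expectation $\mu(h|\si_B)$.

\begin{proposition}\label{prop:step}
There is $C_1=C_1(\Delta,b,\delta)$, and for each $\theta\in(0,1)$ there is $M_\theta\ge1$, such that the following holds for $M\ge M_\theta$. Let $\mu$ be a Gibbs measure, $A$ a finite nonempty set and $\La=A^r$. Assume that, for some $t\ge1$,
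\begin{itemize}
\item[\rm(i)] $\|\rho_t-\mu\|_\La\le\theta/32$ for every probability measure $\rho\le e^{2M}\mu$;
\item[\rm(ii)] $r\ge C_1\sqrt t/\theta+\log(4|A|)$.
\end{itemize}
Let $0\le h\le e^M$ with $\mu(h)\le1$, and suppose $h$ does not depend on the spins in $\La$. Then there is a function $h'$, not depending on the spins in $A^\circ$, with
\[
0\le h'\le\min\{h_A,e^{\theta M}\},\qquad \mu(h)-\mu(h')\le2e^{-M}.
\]
\end{proposition}

\begin{proof}
Constants $C$ in this proof depend only on $\Delta,b,\delta$. In the first two steps, $\rho\le e^{2M}\mu$ is a probability measure. Then $\rho_\tau\le e^{2M}\mu$ at all times $\tau$.

\step{1}{Total dissipation}
Put $D(\tau)=\sum_{x\in\La}I_x(\La;\rho_\tau)$. We claim that
\begin{equation}\label{eq:total}
\int_0^tD(\tau)\dd\tau\le4M/\delta .
\end{equation}
Integrate \eqref{eq:balance} with reference measure $\mu$, using $2\kappa\sqrt{IJ}\le\delta I/2+2\kappa^2J/\delta$. For every finite $B\supset\La$, this gives
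\[
\frac\delta2\int_0^tD(\tau)\dd\tau\le2M+\frac{2\kappa^2}\delta\int_0^t\sum_{x\in B}J_x^\mu(B;\rho_\tau)\dd\tau .
\]
Let $(B_s)$ be the growth process started from $\La$, without stopping. Then
\[
\bE\int_0^N\sum_{x\in B_s}J_x^\mu(B_s;\rho_\tau)\dd s=\bE H_{B_N}(\rho_\tau|\mu)-H_\La(\rho_\tau|\mu)\le2M .
\]
Average the previous inequality over $B=B_s$, $0\le s\le N$, and let $N\to\infty$. This proves \eqref{eq:total}.

\step{2}{A slowly varying observable}
Run the growth process from $A$, and set $\ell=vr$ and
\[
\varphi_B=\log(1+h_B),\qquad F=\frac1\ell\,\bE\int_0^{\ell\wedge T}\varphi_{A_s}\dd s .
\]
The function $F$ depends only on $\si_\La$, and $0\le F\le M+1$. By Jensen's inequality, $\mu(F)\le\log2$. We claim that
\begin{equation}\label{eq:slow}
|\rho(F)-\rho_t(F)|\le CM\sqrt t/r .
\end{equation}

The probability measure $\nu=(1+h)\mu/(1+\mu(h))$ is Gibbs in $\La$ by (G2), and $\nu\ge\mu/2$. All entropies $H_B(\rho_\tau|\mu)$ and $H_B(\rho_\tau|\nu)$ are therefore at most $3M$.

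Let $x\in B\subset\La^\circ$ and $B'=B\cup\partial x$. For any probability measure $\pi$,
\[
\pi(\varphi_{B'}-\varphi_B)=J_x^\mu(B;\pi)-J_x^\nu(B;\pi).
\]
By (G3), $\varphi_{B'}$ does not depend on $\si_x$. Compare $\pi=\rho_\tau P_x$ with $\pi=\rho_\tau$, and apply \eqref{eq:lip} to both reference measures. This gives
\[
\big|(\rho_\tau P_x-\rho_\tau)(\varphi_B)\big|\le C\Big(\sqrt{I_x\,(J_x^\mu+J_x^\nu)}+I_x\Big),
\]
where the right side is evaluated at $(B;\rho_\tau)$. The left side is zero if $\partial x\subset B$. Hence only active sites contribute when $B=A_s$.

Each site is active for a mean time of at most one, and $I_x$ increases with the set. Thus
\[
\bE\int_0^{\ell\wedge T}\sum_{x\text{ active}}I_x(A_s;\rho_\tau)\dd s\le D(\tau).
\]
By Dynkin's formula, the corresponding integral of $J_x^\mu+J_x^\nu$ is the expected increase of the two entropies, which is at most $6M$. The Cauchy--Schwarz inequality now yields
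\[
\Big|\frac{\mathrm d}{\mathrm d\tau}\rho_\tau(F)\Big|\le\frac C\ell\Big(\sqrt{MD(\tau)}+D(\tau)\Big).
\]
Integrating over $[0,t]$ and using \eqref{eq:total} and $t\ge1$, we obtain \eqref{eq:slow}.

\step{3}{A tail bound}
Choose $C_1$ so that (ii) makes the right side of \eqref{eq:slow} at most $\theta M/16$. By (i), every probability measure $\rho\le e^{2M}\mu$ then satisfies
\[
\rho(F)\le\frac{\theta M}{16}+\log2+\frac{\theta(M+1)}{32}<\frac{\theta M}4,
\]
provided $M_\theta$ is large. It follows that $\mu(F\ge\theta M/4)<e^{-2M}$, since otherwise we could take for $\rho$ the measure $\mu$ conditioned on this event. As $h\le e^M$,
\begin{equation}\label{eq:tail}
\mu\big(h\,\mathbf 1\{F\ge\theta M/4\}\big)\le e^{-M}.
\end{equation}

\step{4}{Truncation}
Sample the growth process and an independent uniform time $s\in[0,\ell]$. Call this sample successful for $\si$ if $s<T$ and $\varphi_{A_s}(\si)\le\theta M/2$. By \eqref{eq:exit} and (ii), the event $s\ge T$ has probability at most $1/4$. If $F(\si)<\theta M/4$, Markov's inequality shows that the sample is successful with probability at least $1/4$.

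Take $\lceil4M\rceil$ independent samples. For such a $\si$, they all fail with probability at most $e^{-M}$. By Fubini's theorem and \eqref{eq:tail}, there are deterministic sets $B_1,\dots,B_m$, with $m\le\lceil4M\rceil$ and $A\subset B_i\subset\La$, such that
\[
G=\bigcup_{i\le m}\{\varphi_{B_i}\le\theta M/2\}
\qquad\text{satisfies}\qquad\mu(h\mathbf 1_{G^c})\le2e^{-M}.
\]
Put $h'=\mu(h\mathbf 1_G|\si_A)$. By (G3), $G$ does not depend on the spins in $A^\circ$. By (G2) and (G3), neither does $h'$. Clearly $h'\le h_A$, and for large $M_\theta$,
\[
h'\le\sum_{i\le m}\mu\big(h_{B_i}\mathbf 1\{\varphi_{B_i}\le\theta M/2\}\,\big|\,\si_A\big)\le m\,e^{\theta M/2}\le e^{\theta M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
Let $\La=A^r$, $\theta=1/4$ and $c_0\le1/3$. Define
\[
M_k=4^{-k}c_0gr^{2a},\quad t_k=(3M_k/g)^{1/a},\quad w_k=\big\lceil4C_1\sqrt{t_k}+\log(4|\La|)\big\rceil .
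\]
Let $N$ be the first index with $M_N\le gr^a$, so that $N\le1+\log r$. Since $a\le1$, we have $\sqrt{t_k}\le2^{-k}\sqrt{3c_0}\,r$. Fix $c_0$ so that $8C_1\sqrt{3c_0}\le1/4$. As $\log|\La|\le r^{a/2}$, for large $r$ we have
\[
\sum_{k<N}(w_k+1)\le r/2 .
\]
For $k<N$, the bound \eqref{eq:forget} with $M=M_k$ and $t=t_k$ equals $(2|\La|)^{p/2}e^{-2M_k}$. This is less than $\theta/32$ for large $r$, because $M_k>gr^a$.

We can therefore apply Proposition \ref{prop:step} $N$ times, starting from $h$ and $R_0=r$. At stage $k$, the current function is bounded by $e^{M_k}$ and does not depend on the spins in $A^{R_k}$. We use the proposition with inner set $A^{R_k-w_k}$ and radius $w_k$, and put $R_{k+1}=R_k-w_k-1$.

The final function $\tilde h$ does not depend on the spins in $A^{\lfloor r/2\rfloor}$, and
\[
0\le\tilde h\le e^{gr^a},\qquad \tilde h_A\le h_A,\qquad 1-\mu(\tilde h)\le2Ne^{-gr^a}.
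\]
Let $\nu=\tilde h\mu/\mu(\tilde h)$. Then $\|h\mu-\nu\|_A\le2Ne^{-gr^a}$. Theorem \ref{thm:cone} at time $t=r$ gives $\|\nu-\nu S_r\|_A\le e^{-c'r}$ for large $r$. Finally, $\nu\le2e^{gr^a}\mu$, so \eqref{eq:forget} gives
\[
\|\nu S_r-\mu\|_A\le\sqrt2\,(2|\La|)^{p/2}e^{-gr^a/2}.
\]
The sum of the three bounds is at most $e^{-cr^a}$ for large $r$.
\end{proof}

\section{Poincar\'e inequality in dimension three}\label{sec:three}

A measure $\mu$ has \emph{Gaussian concentration} if, for some $c>0$, all local $f$ and all $u>0$,
\[
\mu\big(f-\mu(f)\ge u\big)\le\exp\Big(-\frac{cu^2}{\sum_x(\osc_xf)^2}\Big).
\]
We need only that macroscopic deviations cost more than a surface. On $\Z^3$ this means that, for every $\eps>0$,
\begin{equation}\label{eq:conc}
\lim_{n\to\infty}\frac1{n^2}\log\sup_f\mu\big(f-\mu(f)\ge\eps n^3\big)=-\infty,
\end{equation}
where $f$ ranges over the functions of $\si_{\La_n}$ with $\osc_xf\le1$ for all $x$.

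\begin{theorem}\label{thm:three}
Let $\mu$ be a Gibbs measure for a bounded finite-range potential on $\Z^3$. Suppose that $\mu$ satisfies the Poincar\'e inequality and \eqref{eq:conc}. Then $\mu$ is the only Gibbs measure, and for every $\zeta\in(0,1)$ there are $C,c>0$ such that
\begin{equation}\label{eq:wm}
\sup_\eta\|\gamma_n^\eta-\mu\|_{\La_{\zeta n}}\le Ce^{-cn}\qquad\text{for all }n .
\end{equation}
Condition \eqref{eq:conc} holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\mu$ has Gaussian concentration;
\item[\rm(b)] the potential is translation invariant, $\mu$ is its only translation invariant Gibbs measure, and $\mu$ is a factor of an i.i.d.\ field.
\end{itemize}
\end{theorem}

The droplet picture of \cite{hf} predicts exponential relaxation in the plus phase of the three-dimensional Ising model. According to that prediction, \eqref{eq:conc} cannot be omitted, and the power $r^2$ in Theorem \ref{thm:screen} with $a=1$ cannot be increased.

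\begin{proof}
We first deduce \eqref{eq:wm} from \eqref{eq:conc}, and then check the two cases.

\step{1}{Lowering the cost of the boundary condition}
Let $\nu=\gamma_n^\eta$, let $h_k=\nu_{\La_k}/\mu_{\La_k}$ for $k\le n$, and put $m=\lceil(1+\zeta)n/2\rceil$. Consider
\[
f=\sum_{k=m}^n\log h_k .
\]
Each spin affects at most $R$ terms, so $\osc_xf\le2R\log(1/b)$ by \eqref{eq:surface}. Jensen's inequality gives $\mu(f)\le0$.

Fix $\eps>0$, and let $G$ be the event that $h_k\le e^{\eps n^2}$ for some $k\in[m,n]$. Outside $G$ we have $f\ge\eps(1-\zeta)n^3/2$. By \eqref{eq:conc} and \eqref{eq:surface}, for $n$ large and uniformly in $\eta$,
\[
\nu(G^c)\le e^{Kn^2}\mu(G^c)\le e^{-n^2}.
\]
Let $h=\mu(h_n\mathbf 1_G|\si_{\La_m})/\nu(G)$, which is the density of $\nu(\cdot|G)$ on $\La_m$. By (G2) and (G3), it does not depend on the spins in $\La_{m-R}$. Since $\mu(h_n|\si_{\La_k})=h_k$, a union bound over $k$ gives $h\le2ne^{\eps n^2}$.

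\step{2}{Removing its influence}
Take $A=\La_{\zeta n}$ and $r=\lfloor(1-\zeta)n/(4R)\rfloor$, so that $A^r\subset\La_{m-R}$ for large $n$. The measure $\mu$ satisfies $\mathrm R(1,g)$ for some $g>0$. Choose $\eps$ so small that $2ne^{\eps n^2}\le e^{c_0gr^2}$ for large $n$. Theorem \ref{thm:screen} gives
\[
\|\nu-\mu\|_A\le\nu(G^c)+\|h\mu-\mu\|_A\le e^{-n^2}+e^{-cr},
\]
which proves \eqref{eq:wm}. Every Gibbs measure is a mixture of the $\gamma_n^\eta$, so it equals $\mu$.

\step{3}{The two sufficient conditions}
In case (a), the probability in \eqref{eq:conc} is at most $e^{-c\eps^2n^3}$.

In case (b), we use that a finite-valued factor of an i.i.d.\ field is mixing and \emph{finitely determined} \cite{ow}. The latter means the following: if ergodic translation invariant measures converge to $\mu$ weakly and in entropy per site, then they have translation invariant couplings with $\mu$ whose probability of disagreement at the origin tends to zero.

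Suppose that \eqref{eq:conc} fails. Conditioning on the deviation events gives, along a sequence of $n$, admissible functions $f_n$ and measures $\pi_n$ on $Q^{\La_n}$ with
\begin{equation}\label{eq:dev}
H_{\La_n}(\pi_n|\mu)=O(n^2),\qquad \pi_n(f_n)-\mu(f_n)\ge\eps n^3 .
\end{equation}
Tile $\Z^3$ by translates of $\La_n$, put independent samples of $\pi_n$ on the tiles, and apply a uniform shift modulo $(2n+1)\Z^3$. The resulting measure $\bar\pi_n$ is translation invariant and ergodic.

By \eqref{eq:dev}, its entropy minus its energy per site converges to the pressure. By upper semicontinuity of entropy and the variational principle \cite[Chapter 15]{geo}, every weak limit point is a translation invariant Gibbs measure, hence equals $\mu$. The energies then converge, and so the entropies converge too.

Take the couplings provided by finite determination, and extend them in a translation invariant way to include the shift of the tiling. Condition on this shift being zero. The law of the $\mu$-coordinate is then absolutely continuous with respect to $\mu$ and invariant under $(2n+1)\Z^3$. Since $\mu$ is mixing, this law is $\mu$. We have thus coupled $\pi_n$ and $\mu_{\La_n}$ with $o(n^3)$ expected disagreements. This contradicts \eqref{eq:dev}.
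\end{proof}

\section{Weak Poincar\'e inequality and slow relaxation}\label{sec:slow}

In the plane no concentration hypothesis is needed, and a weak Poincar\'e inequality is enough.

\begin{theorem}\label{thm:plane}
Consider a bounded finite-range potential on $\Z^2$. There is $g_0=g_0(R,b,\delta)$ such that a Gibbs measure satisfying $\mathrm R(1/2,g_0)$ is the only Gibbs measure. In particular, uniqueness holds if one Gibbs measure satisfies \eqref{eq:wpi} with $\alpha(s)=o(\log(1/s))$ as $s\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:surface}, the density of $\gamma_n^\eta$ on $\La_n$ with respect to $\mu$ is at most $e^{Kn}$. It does not depend on the spins in $\La_{n-R}$. Take $g_0=5RK/c_0$, and apply Theorem \ref{thm:screen} with $a=1/2$, $A=\La_{n/2}$ and $r=\lfloor n/(4R)\rfloor$. For large $n$ it gives
\[
\sup_\eta\|\gamma_n^\eta-\mu\|_{\La_{n/2}}\le e^{-c\sqrt n},
\]
and uniqueness follows.
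\end{proof}

We end with the consequences for finite volumes.

\begin{theorem}\label{thm:mix}
Let $d\ge2$.
\begin{itemize}
\item[\rm(a)] Suppose a bounded finite-range potential on $\Z^d$ has more than one Gibbs measure. Then there is $c>0$ such that $\tmix(n,\eta)\ge cn^2/\log n$ for all large $n$ and all $\eta$.
\item[\rm(b)] For the nearest-neighbor Ising ferromagnet with zero field and any $\beta>\beta_c(d)$, there is $c>0$ such that $\tmix(n,+)\ge cn^2$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose Gibbs measures $\mu,\nu$ and a finite set $A$ with $\|\mu-\nu\|_A=2\eps>0$. Start the dynamics in $\La_n$, with boundary condition $\eta$, from their marginals on $\La_n$. Both marginals are Gibbs in $\La_{n-R}$.

Apply Theorem \ref{thm:cone} with $r=\lfloor n/(2R)\rfloor$ and $t=c'n^2/\log n$. If $c'$ is small, its bound tends to zero, uniformly in $\eta$. For large $n$, the two laws at time $t$ are therefore still at distance at least $\eps$. This forces $t<k\,\tmix(n,\eta)$ for any integer $k$ with $2^{1-k}<\eps$.

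\medskip\noindent
(b) We use the surface-order large deviation bound: for $\beta>\beta_c(d)$ there is $c_2>0$ such that, for large $n$,
\begin{equation}\label{eq:ld}
\gamma_n^+\Big(\sum_{x\in\La_n}\si_x\le0\Big)\le e^{-c_2n^{d-1}}.
\end{equation}
See \cite{ioffe} for $d=2$, and \cite{pisz} together with \cite{bod} for $d\ge3$.

Let $\mu^-$ be the minus phase, with magnetization $-m^*<0$. Choose $\zeta<1$ with $m^*\zeta^d>1-\zeta^d$, and put
\[
A=\La_{\zeta n},\qquad E=\Big\{\sum_{x\in A}\si_x\le-|\La_n\setminus A|\Big\}.
\]
By the ergodic theorem, $\mu^-(E)\to1$. On the other hand, $E$ is contained in the event in \eqref{eq:ld}.

Work on $V=\La_n$ with $\mu=\gamma_n^+$, and let $h$ be the density of $\mu^-_{\La_n}$ with respect to $\mu$. It does not depend on the spins in $\La_{n-1}$, and $h\le e^M$ with $M=Kn^{d-1}$. Fix $\theta\in(0,1)$ with $\theta K\le c_2/2$, and take
\[
r=\lfloor(1-\zeta)n\rfloor-1,\qquad t=1+\lceil\log_2(32/\theta)\rceil\,\tmix(n,+).
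\]
Hypothesis (i) of Proposition \ref{prop:step} holds. If (ii) held as well, we would have
\[
\mu^-(E)\le2e^{-M}+e^{\theta M}\gamma_n^+(E)\le2e^{-M}+e^{-c_2n^{d-1}/2},
\]
which is false for large $n$. Therefore $r<C_1\sqrt t/\theta+\log(4|A|)$ for all large $n$, and $\tmix(n,+)\ge cn^2$.
\end{proof}

\end{document}
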